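# Contrastive Learning Is Spectral Clustering, One Sample at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Zhang, Yang and Yuan proved that SimCLR with the InfoNCE loss minimizes the Laplacian quadratic form of the similarity graph plus an explicit repulsion term. Their proof compares two Markov random fields. We give a proof of a few lines that invokes no lemma. For normalized embeddings, the equivalence already holds for every single draw of the positive samples, and the theorem is the expectation of that identity. The argument needs neither symmetry of the graph nor independence of the draws, and it also covers CLIP.

## 1 Introduction

Contrastive methods such as SimCLR (Chen et al., 2020) train an encoder to pick out, for each object, a positive sample from a list of candidates. The probabilities with which objects are paired form a similarity graph $\pi$, and one would like to describe the training objective in terms of this graph.

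HaoChen et al. (2021) gave a spectral description for a modified loss. Tan et al. (2024, Theorem 3.1) treated the InfoNCE loss itself. They showed that SimCLR solves

$$\min_Z\ \operatorname{tr}\big(Z^\top L(\pi)Z\big)+\log R(Z),\tag{1}$$

where $Z$ is the matrix of embeddings, $L(\pi)$ is the graph Laplacian, and $R$ is a partition function over directed graphs. Their proof introduces the cross-entropy between two Markov random fields (MRFs) and evaluates it twice, once to reach InfoNCE and once to reach (1).

In this paper, we look at the loss before any averaging. One draw of the positive samples is a directed graph $W$ with a single edge leaving each object. Multiplying the softmax probabilities of these edges gives, at temperature one,

$$e^{-\text{loss}}=\frac{e^{-\operatorname{tr}(Z^\top L(W)Z)}}{R(Z)}.$$

The trace is linear in $W$ and the denominator does not involve $W$. Taking logarithms and averaging therefore gives (1).

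Our contributions are the following.

- We prove the theorem of Tan et al. directly from the definitions, with the same regularizer and weaker hypotheses.
- We show that the equivalence holds for each draw, as well as in expectation.
- We obtain their theorem on CLIP from the same calculation.

The calculation is elementary and has close precedents, above all Carreira-Perpiñán (2010) and Wang et al. (2023). Sections 3 and 5 say what is inherited and what is removed.

## 2 Background

This section contains only definitions. There are $n\ge2$ objects $X_1,\dots,X_n$ and an encoder $f$. The matrix $Z\in\mathbb R^{n\times d}$ has rows $Z_i=f(X_i)$. As in Tan et al. (2024, Section 2.1), the embeddings are normalized: $\|Z_i\|=1$. We fix a temperature $\tau>0$.

### 2.1 Contrastive learning: SimCLR

Let $\mathcal W$ be the set of matrices in $\{0,1\}^{n\times n}$ with zero diagonal and exactly one $1$ in each row. For $W\in\mathcal W$, write $w(i)$ for the position of the $1$ in row $i$. We read $X_{w(i)}$ as the positive sample of $X_i$. The InfoNCE loss (van den Oord et al., 2018), summed over all queries, is

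$$\mathcal L_W(Z)=-\sum_{i=1}^n\log\frac{\exp(\langle Z_i,Z_{w(i)}\rangle/\tau)}{\sum_{j\ne i}\exp(\langle Z_i,Z_j\rangle/\tau)}.\tag{2}$$

### 2.2 Spectral clustering

**Definition 2.1 (Graph Laplacian).** For a nonnegative $n\times n$ matrix $M$ with zero diagonal, let $L(M)=\operatorname{diag}(M\mathbf 1)-M$.

Following Tan et al. (2024, Definition 2.7), *spectral clustering* on $M$ means minimizing $\operatorname{tr}(Z^\top L(M)Z)$ plus a regularizer. Their theorem uses the logarithm of the following function.

**Definition 2.2 (Repulsion term).** With the Gaussian kernel $K_{ij}=\exp(-\|Z_i-Z_j\|^2/(2\tau))$, let

$$R_\tau(Z)=\sum_{V\in\mathcal W}\ \prod_{i,j}K_{ij}^{V_{ij}}.\tag{3}$$

This is the function $R$ of Tan et al. (2024, Lemma 2.5), with the weight $f_k$ written out as in Van Assel et al. (2022, Eq. (1)). They specify it up to a constant factor, which only adds a constant to the objective.

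## 3 Contrastive Learning: SimCLR

Data augmentation produces a random $W\in\mathcal W$. The *similarity graph* records the pairing probabilities:

$$\pi_{ij}=\Pr[w(i)=j],\qquad\text{that is,}\qquad \pi=\mathbb E[W].$$

SimCLR minimizes $\mathbb E[\mathcal L_W(Z)]$. This is the full-batch objective of Tan et al. (2024, Appendix A). In their setting $\pi$ is also symmetric and the rows of $W$ are independent. We allow any distribution on $\mathcal W$.

### 3.1 Main Theorem

**Theorem 3.1.** *For every $Z$ with unit rows and every $W\in\mathcal W$,*

$$\mathcal L_W(Z)=\frac1\tau\operatorname{tr}\big(Z^\top L(W)Z\big)+\log R_\tau(Z).\tag{4}$$

*Consequently, the SimCLR objective is*

$$\mathbb E[\mathcal L_W(Z)]=\frac1\tau\operatorname{tr}\big(Z^\top L(\pi)Z\big)+\log R_\tau(Z).\tag{5}$$

*In particular, over any class of encoders, SimCLR has the same objective values and the same minimizers as this spectral clustering program on $\pi$.*

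*Proof.* See Appendix A. ∎

**Discussions.**

*The temperature.* Tan et al. print (1) without the factor $1/\tau$. At $\tau=1$, the right side of (5) is exactly their objective. For general $\tau$, it takes their form in the rescaled variable $Y=Z/\sqrt\tau$, where it equals $\operatorname{tr}(Y^\top L(\pi)Y)+\log R_1(Y)$.

The factor cannot simply be deleted from (5). For $n=2$ the loss (2) is identically zero, whereas

$$\operatorname{tr}\big(Z^\top L(\pi)Z\big)+\log R_\tau(Z)=(1-1/\tau)\|Z_1-Z_2\|^2$$

is nonconstant for $\tau\neq1$. So (5) is their theorem with the scaling made explicit.

*What the proof removes.* The original proof rests on three lemmas, stated there without proof:

- the rows of an MRF sample are independent multinomials (Lemma 2.3);
- cross-entropy is additive over product distributions (Lemma 2.4);
- the MRF cross-entropy splits into attraction and repulsion (Lemma 2.5).

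It then needs the Dirichlet identity for symmetric graphs,

$$\tfrac12\sum_{i,j}\pi_{ij}\|Z_i-Z_j\|^2=\operatorname{tr}\big(Z^\top L(\pi)Z\big).$$

A shorter proof can be assembled from the literature on stochastic neighbor embedding (Section 5). It avoids the MRFs, but still reaches the trace through the Dirichlet identity, which regroups a double sum and matches row sums with column sums.

Our proof omits this step too. On the sphere, the attraction term of query $i$ is already the $i$-th summand of the trace, so nothing is regrouped and symmetry never enters. What remains is one inner product, the distributive law and linearity of expectation.

*Scope.* Since (4) is deterministic, it also holds for each SimCLR mini-batch: take the $2N$ views as the objects and their pairing as $W$. The regularizer is then that of the batch. As in the original theorem, "spectral clustering" refers to the regularized program, and we do not assert that its minimizers are eigenvectors of $L(\pi)$.

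## 4 Multi-modal Learning: CLIP

In CLIP (Radford et al., 2021), the objects are divided into images $A$ and texts $B$, and each object occurs in at least one training pair.

**Definition 4.1 (Pair graph; Tan et al., 2024).** Row $i$ of $\pi_{A,B}$ is the uniform distribution on the objects paired with $i$.

Let $\mathcal W^\times\subseteq\mathcal W$ consist of the graphs in which every edge joins the two modalities. Define $\mathcal L^\times_W$ by (2), with $j$ ranging over the modality opposite to $i$. Define $R^\times_\tau$ by (3), with $V$ ranging over $\mathcal W^\times$. In the model of Tan et al., CLIP minimizes $\mathbb E[\mathcal L^\times_W(Z)]$ for a random $W\in\mathcal W^\times$ with mean $\pi_{A,B}$.

**Theorem 4.2 (CLIP's objective).** *For every $Z$ with unit rows,*

$$\mathbb E[\mathcal L^\times_W(Z)]=\frac1\tau\operatorname{tr}\big(Z^\top L(\pi_{A,B})Z\big)+\log R^\times_\tau(Z).$$

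*Proof.* See Appendix A. ∎

**Discussions.** This is the generalized spectral clustering of Tan et al. (2024, Theorem 4.2). The pair graph can be asymmetric, for instance when several images share a caption. That case needs no separate treatment, because the proof of Theorem 3.1 never uses symmetry.

## 5 Related Work

Stochastic neighbor embedding (SNE) is due to Hinton and Roweis (2002). Carreira-Perpiñán (2010) separated its objective into the Laplacian eigenmaps term and a log-sum-exp repulsion. Van Assel et al. (2022) recovered this decomposition from their MRF model, which is the origin of the sum over graphs in (3). Hu et al. (2023) identified SimCLR as a case of SNE, and Balestriero and LeCun (2022) wrote its loss as a cross-entropy between stochastic matrices. Yang (2026) restates the SimCLR theorem with a temperature factor and with $R$ written as a product of row sums, and refers to the MRF framework for the proof. Combined with the Dirichlet identity (see von Luxburg, 2007), these observations give the shorter proof mentioned in Section 3. We claim no novelty for splitting the logarithm or for the product form of $R$.

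Within contrastive learning, Wang and Isola (2020) decomposed the limiting InfoNCE loss on the sphere into alignment and uniformity. The closest precedent for our argument is Wang et al. (2023, Proposition 1). For a population loss on a symmetric augmentation graph, they add and subtract squared norms to turn the alignment term into a Laplacian trace. Our identity (6) below is the same algebraic device applied to a single edge. The difference is that we apply it to the sampled directed graph, before averaging. The trace and the regularizer (3) then appear as the numerator and denominator of one fraction. The saving over these related calculations is modest, and the larger saving is over the published proof of the theorem.

## 6 Conclusion

For normalized embeddings, the InfoNCE loss of a sampled graph is its Laplacian quadratic form, divided by the temperature, plus a term that does not depend on the graph. Averaging this identity proves the spectral clustering theorems for both SimCLR and CLIP.

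## References

- R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS, 2022. arXiv:2205.11508.
- M. Á. Carreira-Perpiñán. The elastic embedding algorithm for dimensionality reduction. ICML, 2010.
- T. Chen, S. Kornblith, M. Norouzi and G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- G. Hinton and S. Roweis. Stochastic neighbor embedding. NeurIPS, 2002.
- T. Hu, Z. Liu, F. Zhou, W. Wang and W. Huang. Your contrastive learning is secretly doing stochastic neighbor embedding. ICLR, 2023. arXiv:2205.14814.
- A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
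- Z. Tan, Y. Zhang, J. Yang and Y. Yuan. Contrastive learning is spectral clustering on similarity graph. ICLR, 2024. arXiv:2303.15103.
- H. Van Assel, T. Espinasse, J. Chiquet and F. Picard. A probabilistic graph coupling view of dimension reduction. NeurIPS, 2022. arXiv:2201.13053.
- A. van den Oord, Y. Li and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- U. von Luxburg. A tutorial on spectral clustering. Statistics and Computing 17, 2007.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.
- Y. Wang, Q. Zhang, T. Du, J. Yang, Z. Lin and Y. Wang. A message passing perspective on learning dynamics of contrastive learning. ICLR, 2023. arXiv:2303.04435.
- Y. Yang. UMAP is spectral clustering on the fuzzy nearest-neighbor graph. arXiv:2602.11662, 2026.

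## A Appendix for Proofs

**Proof of Theorem 3.1.** For unit vectors,

$$-\tau\log K_{ij}=1-\langle Z_i,Z_j\rangle=\langle Z_i,\,Z_i-Z_j\rangle.\tag{6}$$

Thus $\exp(\langle Z_i,Z_j\rangle/\tau)=e^{1/\tau}K_{ij}$. The constant cancels in each fraction of (2), and

$$e^{-\mathcal L_W(Z)}=\frac{\prod_i K_{i,w(i)}}{\prod_i\sum_{j\ne i}K_{ij}}=\frac{\exp\big(-\operatorname{tr}(Z^\top L(W)Z)/\tau\big)}{R_\tau(Z)}.\tag{7}$$

The numerators agree by (6): row $i$ of $L(W)Z$ is $Z_i-Z_{w(i)}$, so the trace is $\sum_i\langle Z_i,Z_i-Z_{w(i)}\rangle$. The denominators agree by the distributive law: a term of the expanded product chooses one $j\neq i$ for each $i$, which is the same as choosing $V\in\mathcal W$.

Taking logarithms gives (4). Since $L$ is linear and $\mathbb E[W]=\pi$, taking expectations gives (5). ∎

**Proof of Theorem 4.2.** In (7), let $j$ range over the modality opposite to $i$. The numerator is unchanged. The terms of the expanded denominator are now indexed by $\mathcal W^\times$, so they sum to $R^\times_\tau(Z)$. Take logarithms and then expectations. ∎

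**Remark (unnormalized embeddings).** Tan et al. assume unit rows, but for symmetric $\pi$ their argument also applies to arbitrary $Z$ when the inner product in (2) is replaced by $-\|Z_i-Z_j\|^2/2$. So does ours. The first equality of (7) then holds by definition, and (6) becomes

$$-\tau\log K_{ij}=\langle Z_i,Z_i-Z_j\rangle+\tfrac12\big(\|Z_j\|^2-\|Z_i\|^2\big).$$

The right side of (5) gains the term $\frac1{2\tau}\sum_{i,j}\pi_{ij}(\|Z_j\|^2-\|Z_i\|^2)$, which vanishes when $\pi$ is symmetric.
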